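# Existence of the Kronecker correlation structure for Gaussian and non-Gaussian responses in crossover designs with repeated measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated measures in a crossover design can be modelled by the Kronecker product of a between-period and a within-period correlation matrix. For every response distribution with finite variance, we determine which factors give an attainable product with every attainable partner. There are exactly three cases: all correlation matrices for Gaussian scale mixtures, the cut polytope for the other symmetric laws, and the clique partition polytope for all asymmetric laws. Outside these sets the model fails to exist even for a partner whose correlations are positive and arbitrarily small. Hence the Schur product theorem holds with a prescribed margin only for Gaussian scale mixtures and the fair coin. We also characterize the margins for which a fixed shrinkage towards the identity restores existence. The sharp shrinkage factor is $p/(1-p)$ for binary responses with mean $p\le 1/2$, and zero for Poisson and gamma responses.

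## 1. Introduction

In a crossover experiment each unit receives several treatments in successive periods, and it is often measured several times in each period. The observations of a unit then form an array, with one kind of dependence along its rows and another along its columns.

Cruz, Melo and Martinez (2022) studied two such experiments: a blood pressure trial with three periods of ten measurements, and a dairy cattle trial with two periods of three. For Gaussian and non-Gaussian responses alike, they proposed generalized estimating equations (GEE) with correlation matrix $\Psi\otimes R$, where $\Psi$ acts between periods and $R$ within periods. Their asymptotic argument takes this matrix to be the true correlation, and their simulations are Gaussian. This leaves open whether non-Gaussian responses can have such a correlation.

Consider a binary response with mean $0.4$, two periods and two measurements per period. Either factor alone may have correlation $-0.6$, since the Fréchet lower bound is $-2/3$. If both do, the total of the four responses has mean $1.6$ and variance $0.1536$. An integer variable with this mean has variance at least $0.24$, so the model does not exist.

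Chaganty and Joe (2006) studied the correlation matrices compatible with binary margins. For uniform margins, Devroye and Letac (2015), Wang, Wang and Wang (2019) and Wang and Zhang (2026) established that all correlation matrices are attainable exactly up to dimension nine. Phillips (2026) settled the arcsine case. Emery and Lantuéjoul (2026) characterized non-centred covariances when only the range of the variables is prescribed. Koike, Lin and Wang (2024) identified the clique partition polytope with the correlation matrices of vectors whose correlations are invariant under marginal transformations. As for products, Embrechts, Hofert and Wang (2016) noted that the second-moment matrices of binary vectors are closed under entrywise multiplication, an operation that changes the means.

These works do not say when a product of attainable matrices is attainable with the *same* margins. That property would allow the two factors to be chosen separately. We answer the question for every margin with finite variance.

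Section 2 fixes the notation and Section 3 states the results. Section 4 gives an exact simulation method, and Section 5 returns to the two experiments. The proofs are in the appendices.

## 2. Crossover designs with prescribed margins

Let $Y_{jk}$ be the $k$th of $L$ measurements of one unit in the $j$th of $P$ periods. In the basic model of Cruz et al. (2022), the linear predictor contains period, treatment and carryover effects. The law $F_j$ of $Y_{jk}$ thus depends only on the period, and
$$\operatorname{Corr}(Y_{jk},Y_{j'l})=\psi_{jj'}R_{kl}.\tag{1}$$

We first take a common law $F$, standardized to have mean 0 and variance 1. This also covers arbitrary covariates in a location or scale family, such as the gamma family with fixed shape. Throughout, $X\sim F$ and $Z$ is an independent standard normal variable. We call $F$ a *Gaussian scale mixture* if it is the law of $\sigma Z$ with $\sigma$ independent of $Z$. The *fair coin* is the uniform law on $\{-1,1\}$.

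A matrix is *attainable* if it is the correlation matrix of a vector with all margins $F$. Write $\mathcal C(F)$ for the set of attainable matrices of all orders. In each order this set contains the identity $I$ and is convex. It is also closed, by tightness and uniform integrability.

Three sets of matrices of order $P$ will appear:

1. $\mathcal E_P$ is the set of all correlation matrices.
2. The *cut polytope* $\mathrm{CUT}_P$ is the convex hull of the matrices $zz^T$ with $z\in\{-1,1\}^P$.
3. The *clique partition polytope* $\mathrm{PAR}_P$ is the convex hull of the matrices $(1\{m_j=m_{j'}\})$, where $m_1,\dots,m_P$ are arbitrary labels.

Call $\Psi\in\mathcal E_P$ *safe* for $F$ if $\Psi\otimes R\in\mathcal C(F)$ for every $R\in\mathcal C(F)$. Since $R\otimes\Psi$ is a reordering of $\Psi\otimes R$, this notion applies equally to the within-period factor.

## 3. Attainable Kronecker correlation matrices

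**Theorem 3.1.** *The set of safe matrices of order $P$ is*
$$\begin{cases}\mathcal E_P&\text{if }F\text{ is a Gaussian scale mixture},\\ \mathrm{CUT}_P&\text{if }F\text{ is any other symmetric law},\\ \mathrm{PAR}_P&\text{if }F\text{ is not symmetric}.\end{cases}$$
*Moreover, there is a sequence $R_N\in\mathcal C(F)$, depending only on $F$, with these properties:*

*(a) Each $R_N$ is positive definite with positive entries, and its largest off-diagonal entry tends to 0.*

*(b) If $\Psi$ is not safe, then $\Psi\otimes R_N\notin\mathcal C(F)$ for all large $N$.*

*Proof.* See Appendix A. ∎

Thus all asymmetric laws have the same safe factors. By (a), failure does not require the partner to approach any pairwise Fréchet bound.

**Corollary 3.2.** *Every attainable matrix of order 2 is safe if and only if $F$ is symmetric. For each $P\ge3$, every attainable matrix of order $P$ is safe if and only if $F$ is a Gaussian scale mixture or the fair coin. These last laws are also the only ones for which $\mathcal C(F)$ is closed under entrywise products.*

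Taking $F$ uniform shows that Spearman's rank correlation matrices are closed under neither product. The next corollary allows the treatments to change the margins.

**Corollary 3.3.** *Let $\mathcal F$ be a family of laws with finite positive variance, at least one of which is not symmetric about its mean. For $R\in\mathcal E_L$ the following are equivalent.*

*(a) For every $P$, whenever $\Psi$ is the correlation matrix of a vector with margins $F_1,\dots,F_P\in\mathcal F$, there is an array with $Y_{jk}\sim F_j$ satisfying (1).*

*(b) $R\in\mathrm{PAR}_L$.*

*Proof of both corollaries.* See Appendix A. ∎

One may try to repair an unattainable product by shrinking it towards the identity, that is, by adding a nugget effect. Define
$$\kappa(\Psi,F)=\max\{c\in[0,1]:\ c\,\Psi\otimes R+(1-c)I\in\mathcal C(F)\text{ for all }R\in\mathcal C(F)\},$$
and let $\kappa(F)$ be the infimum of $\kappa(\Psi,F)$ over $\Psi\in\mathcal C(F)$. Write $W\preceq F$ if $E\varphi(W)\le E\varphi(X)$ for every convex $\varphi$.

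For $0\le r\le1$, let $\Delta_r\subset\ell^2$ be the convex hull of the vectors $e_i$ and $-re_i$, $i\ge1$. Let $\mathcal G_P(r)$ be the closed convex hull of the Gram matrices of $P$ vectors from $\Delta_r$.

**Theorem 3.4.** *Let the support of $F$ have infimum $-b>-\infty$ and supremum $B\in[b,\infty]$. Put $r=b/B$ and suppose that $-rX\preceq F$. Then, for every $\Psi\in\mathcal E_P$,*
$$\kappa(\Psi,F)=\max\{c:\ c\Psi\in\mathcal G_P(r)\}.$$
*This applies to binomial laws with success probability $p\le1/2$, with $r=p/(1-p)$. It also applies, with $r=0$, to every law that is bounded below and unbounded above. In that case $\kappa(\Psi,F)>0$ if and only if $\Psi$ is completely positive, that is, a Gram matrix of nonnegative vectors.*

**Theorem 3.5.** *We have $\kappa(F)>0$ if and only if either $F$ has bounded support or, for some $C$ and all large $t$,*
$$\min\{\Pr(X>t),\Pr(X<-t)\}\ge e^{-Ct^2}.\tag{2}$$
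*For the Bernoulli law with mean $p\le1/2$, $\kappa(F)=p/(1-p)$.*

*Proof of both theorems.* See Appendix B. ∎

For Poisson or gamma responses, a single negative entry of $\Psi$ therefore rules out every repair by a fixed shrinkage. Table 1 collects the usual cases.

**Table 1.** Safe factors and sharp shrinkage.

| Response | Safe factors | $\kappa(F)$ |
|---|---|---|
| Gaussian, Laplace, Student $t$ with finite variance | $\mathcal E_P$ | $1$ |
| Bernoulli, $p=1/2$ | $\mathrm{CUT}_P$ | $1$ |
| Uniform | $\mathrm{CUT}_P$ | in $(0,1)$ |
| Bernoulli, $p<1/2$ | $\mathrm{PAR}_P$ | $p/(1-p)$ |
| Poisson, negative binomial, gamma, inverse Gaussian | $\mathrm{PAR}_P$ | $0$ |

## 4. Simulation of the responses

Suppose that $R\in\mathrm{PAR}_L$, and that $\xi$ has margins $F_1,\dots,F_P$ and correlation matrix $\Psi$.

1. Draw labels $m_1,\dots,m_L$ with $\Pr(m_k=m_l)=R_{kl}$.
2. Independently, draw independent copies $\xi^{(1)},\xi^{(2)},\dots$ of $\xi$.
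3. Set $Y_{jk}=\xi_j^{(m_k)}$.

Conditioning on the labels shows that $Y_{jk}\sim F_j$ and that (1) holds exactly. This is a vector form of the mixing device of Lunn and Davies (1998) and Koike et al. (2024).

For the exchangeable matrix with parameter $\alpha\in[0,1]$, make all labels equal with probability $\alpha$, and all distinct otherwise. For the AR(1) matrix with $\alpha\in[0,1]$, keep the previous label with probability $\alpha$, and take a new one otherwise. By Corollary 3.3, in a family with an asymmetric member no method that works for all attainable $\Psi$ can handle more matrices $R$ than this one.

A finite example shows the obstruction. Roll a fair die, with outcome $U$. Let $R$ be the correlation matrix of the 15 indicators $1\{U\in S\}$, where $S$ is a pair of faces. These are binary with mean $1/3$. Suppose that a two-period array with these margins satisfies (1), with $\psi_{12}=\psi$.

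Each period inherits the linear relations among the indicators (Lemma A.1). Hence $Y_{jS}=\sum_{a\in S}v_{ja}$ for random vectors $v_1,v_2\in\mathbb R^6$ whose entries sum to 1, and $E(v_1\cdot v_2)=(1+5\psi)/6$. All sums of two entries of $v_j$ are 0 or 1, which forces $v_j$ to be a coordinate vector. Therefore $\psi\ge-1/5$, although every $\psi\ge-1/2$ is attainable alone. The proof of Theorem 3.1 establishes an approximate form of this rigidity for every law that is not a Gaussian scale mixture.

## 5. Application

For the blood pressure trial, Cruz et al. (2022) report between-period correlations $0.0537$, $0.4486$ and $0.3756$, and an exchangeable parameter $0.4958$. Use the first three numbers as the probabilities of joining the corresponding pair of periods, and leave all periods separate with probability $0.1221$. This shows that the reported $\Psi$ lies in $\mathrm{PAR}_3$.

The dairy cattle estimates, $\psi=0.1073$ and $\alpha=0.5610$, also give factors in the partition polytopes. Both fitted structures therefore exist for every $F$. In particular, they exist for gamma responses of any fixed shape and with any mean model.

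Their simulation draws $\Psi$ uniformly from $\mathcal E_3$. The volumes of $\mathcal E_3$, $\mathrm{CUT}_3$ and $\mathrm{PAR}_3$ are $\pi^2/2$, $8/3$ and $1/2$. Every draw is safe for Gaussian responses, but only about 54% are safe for uniform responses, and about 10% for any asymmetric response.

Positive entries do not ensure safety. Every $R\in\mathrm{PAR}_L$ with $L\ge3$ satisfies $R_{12}+R_{23}-R_{13}\le1$. The smooth structure $R_{kl}=\alpha^{(k-l)^2}$ violates this inequality for $0.55\le\alpha<1$. Yet it is attainable for exponential margins, by adding the squares of two independent Gaussian sequences. Theorem 3.1 then gives two attainable, positive definite factors with positive entries whose product is unattainable.

## 6. Conclusions

With three or more periods, the two factors of a Kronecker structure can be chosen separately without restriction only for Gaussian scale mixtures and the fair coin. For asymmetric responses, the factors that work with every attainable partner are exactly those generated by random partitions. They include the exchangeable and AR(1) matrices with nonnegative parameter.

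These results concern the existence of the model, on which efficiency claims, model-based variances and simulations rest. They do not affect the consistency of GEE under a misspecified working correlation (Liang and Zeger, 1986).

Theorem 3.1 gives no bound on the order of the first failing partner, and that partner need not be stationary. We also do not treat time trends within a period that change the standardized margin.

## Appendix A. Proofs of Theorem 3.1 and its corollaries

Let $X_1,X_2,\dots$ be independent copies of $X$, and let $\mathbf X=(X_1,\dots,X_N)$. Random weights are always independent of the variables they multiply. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm, and we usually suppress dependence on $N$.

The plan is to show that an attainable product produces random weights $w$ for which $w\cdot\mathbf X$ has almost the law $F$. Unless $F$ is a Gaussian scale mixture, such weights must concentrate on one coordinate.

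Let $H=L^2([0,1]^2)$. Let $u_m\in H$ be the indicator that the first coordinate lies in $[(m-1)/N,m/N)$. For $x\in\mathbb R^N$, put $s(x)=\sum_m x_mu_m$.

Cut the quantile function of $F$ into $N$ pieces of equal length, and arrange them along the first coordinate according to the ranks of the entries of $x$, breaking ties by index. The resulting function $g(x)\in H$ has law $F$, and there are at most $N!$ such functions.

The number $D(x)=\|g(x)-s(x)\|$ is the quadratic Wasserstein distance between $F$ and the empirical law of $x$. Thus $D(\mathbf X)\to0$ almost surely (Bickel and Freedman, 1981, Lemma 8.4). The bound $D(\mathbf X)^2\le2+2|\mathbf X|^2/N$ gives uniform integrability, so
$$E\,D(\mathbf X)^2\to0.\tag{3}$$

The first lemma adapts the rank decomposition argument of Wang, Wang and Wang (2019, Theorem 2.2).

**Lemma A.1.** *Let $f_1,\dots,f_L$ lie in a Hilbert space, and let $\Pi$ be the orthogonal projection onto their span. Suppose that $E\,Y_{jk}Y_{j'l}=c\,\psi_{jj'}\langle f_k,f_l\rangle$, with $c>0$ and $\Psi\in\mathcal E_P$. Then there are linear maps $V_j$ into $L^2$ such that*
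$$V_jf_k=Y_{jk},\qquad E(V_jf\;V_{j'}f')=c\,\psi_{jj'}\langle\Pi f,\Pi f'\rangle.$$

*Proof.* Since $\|\sum_kt_kY_{jk}\|^2=c\|\sum_kt_kf_k\|^2$, the assignment $f_k\mapsto Y_{jk}$ extends linearly to the span. Compose it with $\Pi$. ∎

When the space is $H$, put $w_j=(V_ju_1,\dots,V_ju_N)$ and $\theta=\sum_m\|\Pi u_m\|^2\le1$. Then
$$E(w_j\cdot w_{j'})=c\,\theta\,\psi_{jj'},\qquad \|w_j\cdot x-Y_{jk}\|^2\le c\,\|s(x)-f_k\|^2.\tag{4}$$

Let $\phi$ be the characteristic function of $F$, and put
$$\eta(y)=\sup_{0<|u|\le y}|\phi(u)-e^{-u^2/2}|/u^2.$$
Then $\eta(y)\to0$ as $y\to0$. Comparing the factors one at a time gives, for $v\in\ell^2$,
$$\Big|\prod_m\phi(tv_m)-e^{-t^2|v|^2/2}\Big|\le t^2|v|^2\,\eta\big(|t|\max_m|v_m|\big).\tag{5}$$

**Lemma A.2.** *Let $w\in\mathbb R^N$ be random, with $\sup_NE|w|^2<\infty$. List its entries as $w_{(1)},w_{(2)},\dots$ by decreasing modulus, followed by zeros. Every subsequence has a further subsequence along which, in distribution,*
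$$(|w|^2,w_{(1)},w_{(2)},\dots)\to\Big(\sigma^2+\sum_ia_i^2,\ a_1,a_2,\dots\Big),\qquad w\cdot\mathbf X\to\sum_ia_iX_i+\sigma Z,$$
*for some random $a\in\ell^2$ and $\sigma\ge0$.*

*Proof.* The first sequence is tight. By Skorokhod's representation we may suppose that it converges almost surely, and Fatou's lemma gives $\sigma^2\ge0$.

The entries after the $n$th have modulus at most $|w|/\sqrt n$. Apply (5) to them, let $N\to\infty$, and then let $n\to\infty$. This gives
$$\prod_m\phi(tw_{(m)})\to e^{-t^2\sigma^2/2}\prod_i\phi(ta_i)$$
almost surely. Take expectations. ∎

The next proof uses the branching iteration from the theory of smoothing transformations; see Durrett and Liggett (1983) and, for finite variance, Caliebe and Rösler (2003). We prove the form that we need.

**Lemma A.3.** *Suppose that $F$ is not a Gaussian scale mixture, that $E|w|^2\le1$, and that $w\cdot\mathbf X\to F$ in distribution. Then there are random signs $z$ and indices $m$ such that $E|w-ze_m|^2\to0$. If $F$ is not symmetric, one may take $z=1$.*

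*Proof.* Along any subsequence given by Lemma A.2,
$$X\overset d=\sum_ia_iX_i+\sigma Z.\tag{6}$$
Comparing variances gives $E(\sigma^2+\sum_i a_i^2)=1$.

Attach independent copies of $(a,\sigma)$ to the nodes of the tree $\bigcup_{n\ge0}\mathbb N^n$. Let $A_v$ be the product of the weights along the path to $v$, and let $\sigma_n^2$ be the sum of $A_v^2\sigma(v)^2$ over the generations before $n$. Iterating (6) gives
$$\phi(t)=E\Big[e^{-t^2\sigma_n^2/2}\prod_{v\in\mathbb N^n}\phi(tA_v)\Big].\tag{7}$$
The variable $T_n=\sigma_n^2+\sum_{v\in\mathbb N^n}A_v^2$ has mean 1.

Define a measure on $\mathbb R$, of mass at most 1, by
$$\nu(\Gamma)=E\sum_{i:\,a_i\ne0}a_i^2\,1\{\log|a_i|\in\Gamma\}.$$
By independence, the corresponding measure for the weights of generation $n$ is $\nu^{*n}$. Treating the weights above and below $1/\varepsilon$ separately, Markov's inequality gives, for $0<\varepsilon<1$,
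$$\Pr\Big(\max_{v\in\mathbb N^n}|A_v|\ge\varepsilon\Big)\le\varepsilon^2+\varepsilon^{-2}\,\nu^{*n}([\log\varepsilon,-\log\varepsilon]).$$

Suppose that $\nu\ne\delta_0$. Then $\nu^{*n}$ tends to 0 on bounded intervals. This is immediate if $\nu$ has mass below 1 or is a point mass away from 0. Otherwise it follows from the $O(n^{-1/2})$ bound on the concentration function of a nondegenerate random walk (Petrov, 1975, Chapter III).

Hence $\max_v|A_v|\to0$ in probability. By (5), (7) and bounded convergence, $Ee^{-t^2T_n/2}\to\phi(t)$. A weak limit $T$ of the tight sequence $T_n$ then satisfies $\phi(t)=Ee^{-t^2T/2}$. This makes $F$ a Gaussian scale mixture, a contradiction.

Therefore $\nu=\delta_0$. So $\sigma=0$, every nonzero $a_i$ is $\pm1$, and the number of nonzero $a_i$ has mean 1. If this number were not identically 1, the nodes with $A_v\ne0$ would form a critical Galton–Watson tree that dies out. Then (7) would give $\phi\equiv1$, which is impossible. Thus $|a_1|=1$ and $X\overset d=a_1X_1$. If $F$ is not symmetric, this forces $a_1=1$ almost surely.

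Let $m$ be the position of $w_{(1)}$ in $w$. Let $z$ be the sign of $w_{(1)}$ if $F$ is symmetric, and $z=1$ otherwise. Since the subsequence was arbitrary, $zw_{(1)}\to1$ in probability. Being bounded in $L^2$, it also converges in mean. Finally,
$$E|w-ze_m|^2\le2-2E(zw_{(1)})\to0.\qquad∎$$

We now construct the matrices $R_N$.

**Lemma A.4.** *For all large $N$ there are $L\le N^2$ vectors $x_k\in\mathbb R^N$ and functions $f_k\in H$ with law $F$ such that, as $N\to\infty$:*

*(a) $\displaystyle\sup_{v\in\mathbb R^N,\,t\in\mathbb R}\big|L^{-1}\#\{k:v\cdot x_k\le t\}-\Pr(v\cdot\mathbf X\le t)\big|\to0$;*

*(b) $\max_k\|f_k-s(x_k)\|\to0$;*

*(c) the Gram matrix $R_N$ of the $f_k$ has property (a) of Theorem 3.1.*

*Proof.* Fix $0<\varepsilon<1/8$. Choose a bounded function $h$ with $Eh(X)=0$ and $\|h(X)-X\|<\varepsilon$. Draw $N^2$ independent copies $x_k$ of $\mathbf X$, and put $h_k=s(h(x_k))$, with $h$ applied entrywise.

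Call $k$ *good* if $D(x_k)\le\varepsilon$ and $\|h_k-s(x_k)\|\le\varepsilon$. Each of the following events has probability tending to 1.

1. The fraction of indices that are not good is at most $\varepsilon$. This follows from (3), the law of large numbers and Markov's inequality.
2. $|\langle h_k,h_l\rangle|\le\varepsilon$ for all $k\ne l$. By Hoeffding's inequality, the failure probability is at most $2N^4\exp\{-N\varepsilon^2/(2\|h\|_\infty^4)\}$.
3. The supremum in (a), computed over all $N^2$ vectors, is at most $\varepsilon$. Half-spaces have Vapnik–Chervonenkis dimension $N+1$, so the failure probability is at most $8(N^2+1)^{N+1}e^{-N^2\varepsilon^2/32}$ (Devroye, Györfi and Lugosi, 1996, Theorem 12.5).

Fix an outcome in all three events, and keep only the good indices. The supremum in (a) is now at most $2\varepsilon$. The functions $g_k=g(x_k)$ have norm 1 and satisfy $\|g_k-h_k\|\le2\varepsilon$. Hence, for $k\ne l$,
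$$|\langle g_k,g_l\rangle|\le\varepsilon+2\varepsilon+2\varepsilon(1+2\varepsilon)\le6\varepsilon.$$

On the second coordinate of $[0,1]^2$, construct independent variables $\zeta_0,\zeta_1,\dots$ with law $F$. Independently of them, construct there a partition into three events with probabilities $1-8\varepsilon$, $7\varepsilon$ and $\varepsilon$. Let $f_k$ equal $g_k$, $\zeta_0$ and $\zeta_k$ on these events, respectively.

Then $f_k\sim F$ and $\|f_k-s(x_k)\|\le4\sqrt\varepsilon+\varepsilon$. The off-diagonal entries of $R_N$ lie in $[\varepsilon,13\varepsilon]$, and $R_N-\varepsilon I$ is positive semidefinite. It remains to let $\varepsilon$ tend to 0 sufficiently slowly with $N$. ∎

**Proof of Theorem 3.1.** *Sufficiency.* If $F$ is the law of $\sigma Z$, multiply a Gaussian vector with correlation $\Psi\otimes R$ by an independent copy of $\sigma$.

In the other cases, let $\xi$ attain $R$. If $F$ is symmetric and $\Psi=Ezz^T$ for a random sign vector $z$, take $Y_{jk}=z_j\xi_k$, with $z$ independent of $\xi$. If $\Psi\in\mathrm{PAR}_P$, use Section 4 with the factors exchanged.

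*Necessity and (b).* Let $F$ not be a Gaussian scale mixture, and take $R_N$ from Lemma A.4. Suppose that $\Psi\otimes R_N$ is attained by an array $Y$ for infinitely many $N$, and restrict attention to these $N$. It suffices to show that $\Psi$ lies in the stated polytope.

Let $w_1,\dots,w_P$ be as in (4), with $c=1$. Let $K$ be uniform on $\{1,\dots,L\}$ and independent of $Y$. Then $Y_{jK}\sim F$. By (4) and Lemma A.4(b), $\|w_j\cdot x_K-Y_{jK}\|\to0$.

Apply Lemma A.4(a) conditionally on $w_j$. It shows that the distribution functions of $w_j\cdot x_K$ and $w_j\cdot\mathbf X$ differ uniformly by $o(1)$. Therefore $w_j\cdot\mathbf X\to F$ in distribution.

Since $E|w_j|^2=\theta\le1$, Lemma A.3 gives signs $z_j$ and indices $m_j$ with $E|w_j-z_je_{m_j}|^2\to0$. By (4),
$$\theta\,\psi_{jj'}=E\big[z_jz_{j'}1\{m_j=m_{j'}\}\big]+o(1).$$
Taking $j=j'$ shows that $\theta\to1$.

If $F$ is not symmetric, every $z_j$ is 1, so the matrix of expectations lies in $\mathrm{PAR}_P$. In general it is the second-moment matrix of the sign vector $(z_j\beta_{m_j})_j$, where $\beta_1,\beta_2,\dots$ are independent fair signs, so it lies in $\mathrm{CUT}_P$. Both polytopes are closed, which completes the proof. ∎

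**Proof of Corollary 3.2.** We have $\mathrm{CUT}_2=\mathcal E_2$. A countermonotone pair with margins $F$ has negative correlation, so its matrix lies outside $\mathrm{PAR}_2$. This settles order 2. Adding independent coordinates settles every order for asymmetric $F$.

For the fair coin, the attainable matrices are exactly those of the cut polytope, so all are safe.

For any other symmetric $F$, the quantile function $q$ of $|X|$ is not constant. Take independent $U_1$ uniform on $(0,1/3)$, $U_2$ uniform on $(1/3,1)$, and a fair sign $z$. A uniformly random permutation of
$$\big(zq(U_1),\ zq(U_2),\ -zq(U_2)\big)$$
has margins $F$, and its sum has variance $Eq(U_1)^2<1$. The entries of every matrix in $\mathrm{CUT}_3$ sum to at least 1. So this attainable matrix is unsafe unless $F$ is a Gaussian scale mixture. Independent coordinates extend it to every $P\ge3$.

Finally, the entrywise product $A\circ A'$ is a principal submatrix of $A\otimes A'$. Conversely, $\Psi\otimes R=(\Psi\otimes J)\circ(J\otimes R)$, where $J$ denotes a matrix of ones. Deleting or repeating coordinates preserves attainability, so the two closure properties are equivalent. ∎

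**Proof of Corollary 3.3.** Section 4 shows that (b) implies (a). For the converse, take every $F_j$ equal to an asymmetric member of $\mathcal F$, and apply Theorem 3.1 to the factor $R$. ∎

## Appendix B. Proofs of Theorems 3.4 and 3.5

We use the following standard facts about the convex order. A centred variable $W$ satisfies $W\preceq F$ if and only if
$$E(\pm W-t)_+\le E(\pm X-t)_+\quad\text{for all }t\ge0.\tag{8}$$
The squares of such variables are uniformly integrable, because $W^21\{|W|>2t\}\le4(|W|-t)_+^2$. Their class is closed under mixtures, convex combinations, conditional expectations and weak limits.

Let $\mathcal D$ be the set of covariance matrices of vectors whose components are all $\preceq F$. By these facts, it is convex and closed in each order.

**Lemma B.1.** *For $c\in[0,1]$, we have $c\le\kappa(\Psi,F)$ if and only if $c\,\Psi\otimes R\in\mathcal D$ for every $R\in\mathcal C(F)$.*

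*Proof.* Suppose that $c\le\kappa(\Psi,F)$. Apply the definition to $R\otimes J$, with $J$ of order $n$, and average each group of $n$ replicates. This gives $c\,\Psi\otimes R+(1-c)I/n\in\mathcal D$. Let $n\to\infty$.

Conversely, let $W$ have covariance $c\,\Psi\otimes R$ and components $\preceq F$. By Strassen's (1965) theorem, each $W_i$ can be coupled with $Y_i\sim F$ so that $E(Y_i\mid W_i)=W_i$. Draw the $Y_i$ from these couplings, independently given $W$. The off-diagonal covariances are unchanged, and the variances become 1. ∎

Call a sequence $S_N$ *nearly dominated* if $\|S_N-W_N\|\to0$ for some $W_N\preceq F$. Then $S_N^2$ is uniformly integrable, and every weak limit of $S_N$ is $\preceq F$. Conditional expectations of $S_N$ are again nearly dominated.

**Lemma B.2.** *(a) If $0<c\le\kappa(\Psi,F)$, there are random $w_1,\dots,w_P\in\mathbb R^N$ such that each $w_j\cdot\mathbf X$ is nearly dominated and $E(w_j\cdot w_{j'})\to c\,\psi_{jj'}$.*

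*(b) Let $\mathbf X'$ be an independent copy of $\mathbf X$. If $0<c\le\kappa(F)$, there are random $N\times N$ matrices $M$ such that $S_N=\mathbf X^TM\mathbf X'$ is nearly dominated and $ES_N^2\to c$.*

*Proof.* Let $f_1,\dots,f_L$ list all the functions $g(x)$, and let $R$ be their Gram matrix.

For (a), Lemma B.1 gives variables $Y_{jk}\preceq F$ with covariance $c\,\Psi\otimes R$. Take them independent of $\mathbf X$ and apply Lemma A.1. The variable $V_jg(\mathbf X)$ is a mixture of the $Y_{jk}$, so it is $\preceq F$ and has second moment $c$. By (3) and (4), its distance from $w_j\cdot\mathbf X$ tends to 0. Hence $c\theta=E(w_j\cdot\mathbf X)^2\to c$, and (4) gives the claim.

For (b), take $\Psi=R$ in Lemma B.1. Apply Lemma A.1, with $P=1$, to the vectors $f_k\otimes f_l\in H\otimes H$. Put $M_{mn}=V_1(u_m\otimes u_n)$, so that $S_N=V_1(s(\mathbf X)\otimes s(\mathbf X'))$. Since $E\|s(\mathbf X)\|^2=1$,
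$$E\|s(\mathbf X)\otimes s(\mathbf X')-g(\mathbf X)\otimes g(\mathbf X')\|^2\le4\,ED(\mathbf X)^2\to0.$$
The variable $V_1(g(\mathbf X)\otimes g(\mathbf X'))$ is $\preceq F$ and has second moment $c$, which proves (b). ∎

**Proof of Theorem 3.4.** Let $a^1,\dots,a^P\in\Delta_r$ have Gram matrix $G$, and let $\xi^{(i)}$ be independent vectors attaining $R$. Put
$$W_{jk}=\sum_ia_i^j\,\xi_k^{(i)}.$$
Each $W_{jk}$ is a convex combination of variables distributed as $X$ or $-rX$, so $W_{jk}\preceq F$. The covariance matrix is $G\otimes R$. Since $\mathcal D$ is closed and convex, Lemma B.1 shows that $c\Psi\in\mathcal G_P(r)$ implies $c\le\kappa(\Psi,F)$.

Conversely, let $0<c\le\kappa(\Psi,F)$ and take $w_j$ from Lemma B.2(a). Any limit $\sum_i a_iX_i+\sigma Z$ given by Lemma A.2 is $\preceq F$, so it is at least $-b$. Taking conditional expectations shows that $\sum_{i\le n}a_iX_i+\sigma Z\ge-b$ almost surely, for every $n$. Therefore, almost surely,
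$$\sigma=0,\qquad b\sum_ia_i^++B\sum_ia_i^-\le b,$$
with the convention $\infty\cdot0=0$. Thus $a$ lies in the closure of $\Delta_r$.

In the Skorokhod representation, $\sigma=0$ means that the ordered weights converge to $a$ in $\ell^2$. The set $\Delta_r$ is invariant under permutations, and the subsequence was arbitrary. Hence $\operatorname{dist}(w_j,\Delta_r)\to0$ in probability.

The squared distance is at most $|w_j|^2=E[(w_j\cdot\mathbf X)^2\mid w_j]$, which is uniformly integrable. So the distance tends to 0 in $L^2$. Replacing each $w_j$ by its projection onto the closure of $\Delta_r$ therefore changes the expected Gram matrix by $o(1)$. This gives $c\Psi\in\mathcal G_P(r)$.

For the binomial law, put $r=p/(1-p)$ and let $\beta$ be Bernoulli with mean $p$. The variable $-r(\beta-p)$ is centred and lies in $[-p,1-p]$, so it is below $\beta-p$ in the convex order. This order is preserved by independent sums, so $-rX\preceq F$.

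For $r=0$, the hypothesis is Jensen's inequality. The completely positive matrices form a closed convex cone, which contains $\mathcal G_P(0)$. Each of them has a positive multiple in $\mathcal G_P(0)$. This proves the last assertion. ∎

**Proof of Theorem 3.5.** *Sufficiency.* Let $\xi$ and $\zeta$ be independent vectors attaining $\Psi$ and $R$. If $F$ is bounded, choose $\delta>0$, depending only on $F$, so that $\delta\xi_j\zeta_k$ always lies between the two values of $E(X\mid1\{X>0\})$. These products are centred, so they are $\preceq F$. Their covariance is $\delta^2\Psi\otimes R$, and Lemma B.1 gives $\kappa(F)\ge\delta^2$.

If (2) holds, there are $\gamma,C'>0$ such that, for all $t\ge0$,
$$E(\pm X-t)_+\ge\Pr(\pm X>t+1)\ge\gamma e^{-C't^2}.$$
Since $E(\delta Z-t)_+\le\delta e^{-t^2/(2\delta^2)}$, condition (8) gives $\delta Z\preceq F$ for small $\delta$. A Gaussian array now shows that $\kappa(F)\ge\delta^2$.

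*Necessity.* Let $F$ be unbounded, with $c=\kappa(F)>0$. We first show that one of the following holds:

(i) $TZ\preceq F$ for some $T$ that is independent of $Z$ and not almost surely zero.

(ii) $TX\preceq F$ for some $T$ that is independent of $X$, is unbounded, and takes both signs.

Take $M$ and $S_N$ from Lemma B.2(b), and let $\rho$ be the largest norm of a row of $M$.

Suppose first that $\rho\to0$ in probability. Put
$$\omega(t)=\sup_{N,\ |u|=1}E\big[(u\cdot\mathbf X)^2\,1\{|u\cdot\mathbf X|>t\}\big].$$
For bounded $h$ with $Eh(X)=0$, the sum $u\cdot\mathbf X$ is within $\|X-h(X)\|$ of $u\cdot h(\mathbf X)$, whose fourth moment is at most $3\|h\|_\infty^4$. Hence $\omega(t)\to0$ as $t\to\infty$. For $v=M\mathbf X'$,
$$\Pr\big(\max_m|v_m|>\varepsilon\,\big|\,M\big)\le\varepsilon^{-2}\,\omega(\varepsilon/\rho)\sum_{m,n}M_{mn}^2.$$
The last sum has bounded mean, so $\max_m|v_m|\to0$ in probability. By Lemma A.2, $S_N=v\cdot\mathbf X$ has a subsequential limit $\sigma Z\preceq F$. Uniform integrability gives $E\sigma^2=c$, so (i) holds.

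Otherwise, $\Pr(\rho>\delta)>\delta$ along a subsequence, for some $\delta>0$. Let $u$ be the first longest row of $M$, and let $m$ be its index. Then
$$E(S_N\mid M,\mathbf X',X_m)=X_m\,(u\cdot\mathbf X')$$
is nearly dominated, and $X_m\sim F$ is independent of $(M,\mathbf X')$. By Lemma A.2,
$$X\Big(\sum_i a_iX_i+\sigma Z\Big)\preceq F,$$
where $(a,\sigma)$ is not almost surely zero. Conditioning once more gives $\sigma XZ\preceq F$ and $a_1X_1X\preceq F$. So either (i) holds with $T=\sigma X$, or (ii) holds with $T=a_1X_1$.

In case (i), choose $\delta>0$ with $\Pr(|T|\ge\delta)\ge\delta$. By (8),
$$E(\pm X-t)_+\ge\delta\Pr(\delta Z>t+1).$$

In case (ii), let $\tau(t)=E(|X|-t)_+$, which is positive and decreasing. The convex order gives $\tau(t)\ge2\Pr(|T|\ge2)\,\tau(t/2)$. By iteration, $\tau(t)\ge t^{-C}$ for some $C$ and all large $t$. Choose $\delta>0$ so that both $\Pr(T\ge\delta)$ and $\Pr(T\le-\delta)$ are at least $\delta$. By (8),
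$$E(\pm X-t)_+\ge\delta\,[E(\delta X-t)_++E(-\delta X-t)_+]=\delta^2\tau(t/\delta).$$

In both cases (2) follows from the Cauchy–Schwarz bound $\Pr(\pm X>t)\ge\{E(\pm X-t)_+\}^2$.

*The Bernoulli constant.* Put $r=p/(1-p)$. The standardized law has values $-\sqrt r$ and $1/\sqrt r$. With $\xi,\zeta$ as above, the centred products $\sqrt r\,\xi_j\zeta_k$ lie between these values, so they are $\preceq F$. Thus $\kappa(F)\ge r$.

For the upper bound, put $\lambda(t)=t^++t^-/r$. Then
$$t^2\le r\lambda(t)+(1-r)t\qquad(-r\le t\le1).\tag{9}$$
Every $a\in\Delta_r$ satisfies $\sum_i|a_i|\le\sum_i\lambda(a_i)\le1$.

Let $a^1,\dots,a^P\in\Delta_r$ have Gram matrix $G$, and fix $\delta>0$. The set $\Lambda=\{i:\max_j|a_i^j|\ge\delta\}$ has at most $P/\delta$ elements. Use (9) on $\Lambda$, use $t^2\le\delta|t|$ outside $\Lambda$, and apply the Cauchy–Schwarz inequality:
$$\frac{\operatorname{tr}G}{P}\le r+\delta+\frac{1-r}{P}\sum_{i\in\Lambda}\sum_ja_i^j\le r+\delta+\Big(\frac{\mathbf 1^TG\mathbf 1}{P\delta}\Big)^{1/2}.$$
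The left side is linear in $G$, and the right side is concave and continuous. So the inequality between them holds throughout $\mathcal G_P(r)$.

With $U$ uniform on $(0,1)$, let $\Psi$ be the correlation matrix of the variables
$$\lfloor U+jp\rfloor-\lfloor U+(j-1)p\rfloor,\qquad j=1,\dots,P.$$
They are Bernoulli with mean $p$, and their sum takes at most two consecutive values. Hence $\mathbf 1^T\Psi\mathbf 1\le1/\{4p(1-p)\}$. By Theorem 3.4 we may take $G=\kappa(\Psi,F)\Psi$, which gives
$$\kappa(F)\le\kappa(\Psi,F)\le r+\delta+\{4p(1-p)P\delta\}^{-1/2}.$$
Let $P\to\infty$ and then $\delta\to0$. ∎
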